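# Set2Expander: A Sharp Threshold for Learning Sparse Graphs From Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Set2Graph function assigns a weighted graph, or hypergraph, to a set of vectors, continuously and equivariantly. If its output is to serve as a latent graph for message passing, it should be sparse and free of bottlenecks. The usual sparse constructions give up one of the two defining properties: nearest-neighbor graphs are discontinuous, and a fixed expander is not equivariant.

This paper determines the cost of keeping both. For sets of $n$ distinct points in $\mathbb R^d$, with $d$ large and $n\ge4d$, there is a sharp threshold at $nd$ edges. With $(1-\delta)nd$ edges, every Set2Graph function has an input on which two groups of $(\frac12-o(1))n$ points are joined by no edge. With $(1+\delta)nd$ edges, some Set2Graph function outputs a nearly perfect expander on every input. The threshold is the same for hypergraphs. We also show that, already in the plane, an always connected output cannot have bounded degree.

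## 1 Introduction

We study functions from sets of $n$ vectors in $\mathbb R^d$ to weighted graphs or hypergraphs on those vectors. Serviansky et al. [15] called them Set2Graph functions and proved that a simple network, $\mathsf F^k=\psi\circ\beta\circ\phi$, approximates every continuous, permutation equivariant one.

Their network scores all $k$-tuples, and the need for sparsity comes up repeatedly in their paper. In the convex hull experiment they save memory by keeping only triples of near neighbors. They attribute the weakness of their graph neural network baseline to its prescribed connectivity. They end by proposing Set2Graph as a way to learn latent graphs inside larger models.

This raises a question that universality does not answer: *how sparse can the output of a Set2Graph function be, if it must always be well connected?* Individual expanders need only $O(n)$ edges. A continuous function, however, must fade one edge out while it fades another in. Equivariance forces such changes, because the points can move until they have exchanged places.

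In this paper we show that:

1. Below $nd$ edges, the worst-case expansion of every Set2Graph function tends to $0$.
2. Above $nd$ edges, it can be made to tend to $1$, the value for the complete graph. On compact domains this is achieved by the network of [15] followed by a ReLU.
3. For every $d\ge2$, connectivity alone forces a vertex of degree $\Omega(n^{0.475})$ on some input, and of degree $n-1$ when $n-1$ is an odd prime.

For graphs, the critical average degree is therefore $2d$, twice the feature dimension.

## 2 Previous work

**Equivariant learning.** Topological arguments have been used to bound the latent dimension of set networks [18, 20]. Closest to our question is the work of Dym, Lawrence and Siegel [9]. They show that point clouds have no continuous canonical ordering, and construct continuous weighted families of $O(nd)$ orderings for distinct points; see [22] for recent progress. Averaging an expander over such a family gives a bound of $O(n^2d)$ edges, which is vacuous. Lower bounds on the number of orderings do not directly bound the number of edges, since a graph with symmetries determines no ordering. We know of no earlier lower bound for our problem beyond those for a single graph.

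**Spectral sparsification.** A single graph has a spectral approximation with $O(n/\varepsilon^2)$ edges [3], and so does a hypergraph with the Laplacian used here [7]. Our upper bound builds on the discrepancy approach to this theorem. We use the potential of Allen-Zhu, Liao and Orecchia [1], the rounds of Reis and Rothvoss [14], and the method of Pesenti and Vladu [13] and Lau, Wang and Zhou [11] for bounding a Hessian by the trace of a principal submatrix. To locate the threshold, we need each input dimension to cost exactly one edge. We obtain this from a version of the classical principle that an $N$-parameter family can be pushed past points of Morse index greater than $N$ [12].

**Other related methods.** Nearest-neighbor latent graphs appear in [21], and fixed or random expanders in [8, 16]. Our lower bound uses the cohomology of configuration spaces [4, 6]. Simon [17] used Chern classes to force Fourier coefficients to vanish in mass partition problems. We combine that idea with Tao's uncertainty principle [19].

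## 3 Learning sparse hypergraphs from sets

**Sets and $k$-edges.** Let $\Omega\subset\mathbb R^{n\times d}$ be the set of matrices with distinct rows. Distinctness is necessary, since an equivariant function outputs all edges or none when all rows coincide. Fix $k\ge2$ and let $E$ be the set of $k$-element subsets of $[n]$. A weighted hypergraph is a vector $w\in[0,\infty)^E$, and its *edges* are the $e$ with $w_e>0$. Graphs are the case $k=2$.

**Equivariance.** A subset of $\Omega$ is *symmetric* if it is closed under row permutations. A *set-to-graph function* on such a subset is a continuous map $G$ into $[0,\infty)^E$ satisfying
$$G(\sigma\cdot X)_{\sigma(e)}=G(X)_e\qquad(\sigma\in S_n).$$
It is *$m$-sparse* if every $G(X)$ has at most $m$ edges.

There is an equivariant retraction of $\Omega$ onto a compact symmetric subset $K_0$ [5, Theorem 3.13]. Composing with it extends any set-to-graph function from $K_0$ to $\Omega$ without creating new outputs. Our lower bounds are stated on $\Omega$, and therefore hold already on the compact set $K_0$.

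**Expansion.** Let $L_e$ be the Laplacian of the clique on $e$, and let $L(w)=\sum_e w_eL_e$ have eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. The *expansion* of $w$ is
$$\gamma(w)=\lambda_2/\lambda_n\in[0,1],\qquad \gamma(0)=0.$$
It is positive exactly when $w$ is connected, and equals $1$ for the complete hypergraph. One message passing step $I-L/\lambda_n$ contracts the distance from a signal to its mean by a factor of at most $1-\gamma$.

**Our goal** is to determine the best worst-case expansion with $m$ edges,
$$\gamma^*(m)=\sup_G\ \inf_{X\in\Omega}\gamma(G(X)),$$
where $G$ ranges over $m$-sparse set-to-graph functions on $\Omega$. For $d=1$ we can sort the points and use a fixed expander, so $\gamma^*(m)\ge1-O(\sqrt{n/m})$ by [3, 7].

## 4 The expansion threshold of set-to-graph functions

**Theorem 1.** *For every $\delta\in(0,1)$ there are constants $d_0$ and $C_\delta$ such that, whenever $d_0\le d\le n/4$ and $2\le k\le n/4$,*
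$$\gamma^*\big((1-\delta)nd\big)\le2n^{-0.475},\qquad\gamma^*\big((1+\delta)nd\big)\ge1-\frac{C_\delta}{\sqrt d}.$$

Just above the threshold, $1-\gamma^*$ is thus already $O(d^{-1/2})$, as for a Ramanujan graph with the same number of edges. Theorem 1 follows from two non-asymptotic results.

**Theorem 2.** *Let $d\ge3$ and let $p$ be an odd prime with $k\le p\le n/2$. Let $G$ be an $m$-sparse set-to-graph function on $\Omega$ with*
$$m<p\cdot\min\{p,\,2d-5\}.$$
*Then there are $X\in\Omega$ and disjoint $A,B\subset[n]$ of size $p$ such that no edge of $G(X)$ meets both $A$ and $B$. Consequently $\gamma(G(X))\le1-2p/n$.*

Call a set-to-graph function $H$ an *$\varepsilon$-sparsifier* of $G$ if, for every $X$, each edge of $H(X)$ is an edge of $G(X)$ and
$$(1-\varepsilon)L(G(X))\preceq L(H(X))\preceq(1+\varepsilon)L(G(X)).$$

**Theorem 3.** *Let $G$ be a set-to-graph function with connected outputs on a compact symmetric $K\subset\Omega$, and let $0<\varepsilon<1$. Then $G$ has an $m$-sparse $\varepsilon$-sparsifier with*
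$$m\le nd+C\,\frac{n}{\varepsilon^2}\log^2(2+d\varepsilon^2),$$
*where $C$ is an absolute constant.*

The important feature of Theorem 3 is that the coefficient of $nd$ is $1$.

The proof of Theorem 1 has three parts: (i) topology forces many Fourier coefficients of the weights across a cut to vanish; (ii) an uncertainty principle converts these zeros into edges; (iii) a descent argument, run on all inputs at once, matches the resulting count. We begin with a simpler use of part (i).

### 4.1 A simple proof that bounded degree is impossible

Let $p$ be an odd prime, $\omega=e^{2\pi i/p}$ and $d\ge2$. Let $\mathcal C$ be the space of tuples of distinct points in $\mathbb R^d$ indexed by $\mathbb Z_p$. The group $\mathbb Z_p$ acts on $\mathcal C$ by shifting indices.

**Lemma 1.** *Let $f_1,\dots,f_r:\mathcal C\times\mathcal C\to\mathbb C$ be continuous and satisfy*
$$f_j((g,h)\cdot X)=\omega^{u_jg+v_jh}f_j(X)\qquad\text{for all }(g,h)\in\mathbb Z_p^2.$$
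*Suppose the polynomial $\prod_j(u_jt_1+v_jt_2)\in\mathbb F_p[t_1,t_2]$ contains a monomial in which both exponents are at most $(p-1)(d-1)/2$. Then $f_1,\dots,f_r$ have a common zero.*

This is a standard Euler class argument, given in the supplementary.

**Proposition 1.** *Let $d\ge2$, let $p<n$ be an odd prime, and let $G$ be a set-to-graph function on $\Omega$ with connected outputs. Then some $G(X)$ has a vertex with at least $p/(n-p)$ neighbors.*

*Proof.* Identify a set $A$ of $p$ indices with $\mathbb Z_p$. Let the points indexed by $A$ move in an open ball, and fix the other points outside it. These inputs form a copy of $\mathcal C$.

For $a\in A$, let $s_a(X)$ be the total weight of the edges that contain $a$ and are not contained in $A$. Apply Lemma 1 to
$$f_u=\sum_{a}\omega^{ua}s_a,\qquad1\le u\le(p-1)/2,$$
regarded as independent of the second factor. The polynomial is a nonzero multiple of $t_1^{(p-1)/2}$, so there is a common zero $X$.

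Since $s$ is real, all its nontrivial Fourier coefficients vanish at $X$. The $s_a(X)$ are therefore equal, and they are positive by connectivity. So each of the $p$ vertices of $A$ has a neighbor among the other $n-p$ vertices. ∎

Baker, Harman and Pintz [2] proved that $[x-x^{0.525},x]$ contains a prime for all large $x$. Taking $x=n-1$ gives a vertex with at least $\frac12n^{0.475}$ neighbors for all large $n$.

### 4.2 Below the threshold

We use Tao's theorem [19]: every nonzero $f:\mathbb Z_p\to\mathbb C$ satisfies $|\operatorname{supp}f|+|\operatorname{supp}\hat f|\ge p+1$.

*Proof (of Theorem 2).* Choose disjoint sets $A,B$ of $p$ indices and identify each with $\mathbb Z_p$. Let their points move in two disjoint open balls, and fix the remaining points outside both. These inputs form a copy of $\mathcal C\times\mathcal C$.

**Reducing the cut to a matrix.** Suppose $e$ meets both $A$ and $B$. Then $|e\cap A|$ and $|e\cap B|$ lie between $1$ and $p-1$, so each intersection has an average in the field $\mathbb Z_p$. Let $M_{ab}(X)\ge0$ be the total weight of such edges with averages $(a,b)$. The matrix $M(X)$ has at most $m$ nonzero entries, and
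$$M_{a+g,\,b+h}((g,h)\cdot X)=M_{ab}(X).$$
Hence the Fourier coefficients $\hat M(u,v)=\sum_{a,b}\omega^{ua+vb}M_{ab}$ transform as in Lemma 1.

**Forcing zeros.** Put $c=\min\{(p-1)/2,\ d-3\}$ and consider the frequencies
$$(u,0),\quad1\le u\le\tfrac{p-1}2,\qquad\text{and}\qquad(u,v),\quad u\in\mathbb Z_p,\ 1\le v\le c.\tag{1}$$
Over $\mathbb F_p$ we have $\prod_{u\in\mathbb Z_p}(ut_1+vt_2)=v\,(t_2^p-t_1^{p-1}t_2)$. The polynomial in Lemma 1 is therefore a nonzero multiple of
$$t_1^{(p-1)/2}\,\big(t_2^p-t_1^{p-1}t_2\big)^c.$$
For $i=\lfloor c/2\rfloor$, this contains the monomial
$$t_1^{(p-1)(i+1/2)}\;t_2^{(p-1)(c-i)+c}$$
with coefficient $\pm\binom ci$, which is nonzero because $c<p$. Both $i$ and $c-i$ are at most $(d-2)/2$, and $c\le(p-1)/2$. So both exponents are at most $(p-1)(d-1)/2$. By Lemma 1, there is an $X$ at which $\hat M$ vanishes on all frequencies (1).

**Counting edges.** Suppose $M(X)\ne0$. The first family in (1), together with complex conjugation, shows that all row sums of $M(X)$ are equal. Thus every row is nonzero.

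By Fourier inversion in $u$, the second family gives $\sum_b\omega^{vb}M_{ab}=0$ for every $a$ and every $1\le v\le c$. Conjugation gives the same for $-v$. Each row therefore has $2c$ vanishing Fourier coefficients, and by Tao's theorem it has at least $2c+1$ nonzero entries. It follows that
$$m\ge p(2c+1)=p\cdot\min\{p,2d-5\},$$
a contradiction. Hence $M(X)=0$, and no edge meets both $A$ and $B$.

**Bounding the expansion.** This step is Haemers' separator inequality [10]. Assume $G(X)\ne0$, and write $L=L(G(X))$ and $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$. Then
$$\Big\|L-\tfrac{\lambda_n+\lambda_2}2\Pi\Big\|\le\tfrac{\lambda_n-\lambda_2}2.$$
Evaluate this bilinear form on $\Pi\mathbf 1_A$ and $\Pi\mathbf 1_B$. We have $\mathbf 1_A^TL\mathbf 1_B=0$ and $\mathbf 1_A^T\Pi\mathbf 1_B=-p^2/n$, and both vectors have squared norm $p(n-p)/n$. This gives $(1+\gamma)p\le(1-\gamma)(n-p)$, that is, $\gamma\le1-2p/n$. ∎

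### 4.3 Above the threshold

Fix a compact symmetric $K\subset\Omega$. The main tool says that a potential which is concave in all but $s$ directions admits a continuous selection with about $nd+s$ nonzero coordinates.

**Lemma 2.** *Let $F:K\times[0,\infty)^E\to\mathbb R$ be $S_n$-invariant. Assume that $F(X,y)$ and its first two derivatives in $y$ are jointly continuous. Suppose that $S=\{F\le b\}$ is compact and that $\nabla_y^2F$ has at most $s$ nonnegative eigenvalues at every point of $S$, where $s$ is an integer.*

*If some set-to-graph function $y^0$ satisfies $F(X,y^0(X))<b$ on $K$, then some $(nd+s+1)$-sparse set-to-graph function $y$ satisfies $F(X,y(X))\le b$ on $K$.*

Applying this to a spectral potential plus a concave penalty gives one round of sparsification.

**Lemma 3.** *Let $G$ be a $j$-sparse set-to-graph function on $K$ with connected outputs. For every $0<\varepsilon<1$ and every integer $q\ge1$, it has an $m$-sparse $\varepsilon$-sparsifier with*
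$$m\le nd+\frac{6j}{2^q}+\frac{2400\,q^2n}{\varepsilon^2}.$$

Both lemmas are proved in the supplementary.

*Proof (of Theorem 3).* Put $\varepsilon_i=2^{-i-2}\varepsilon$ and $j_i=2nd+C_1n/\varepsilon_i^2$, where $C_1=140000$. Choose $I\ge1$ with $j_{I+1}\ge|E|$.

For $i=I,I-1,\dots,1$, apply Lemma 3 with $q=6$ and error $\varepsilon_i$. Each round preserves connectivity. It reduces the sparsity from $j_{i+1}$ to
$$nd+\frac3{32}\Big(2nd+\frac{4C_1n}{\varepsilon_i^2}\Big)+\frac{86400\,n}{\varepsilon_i^2}\le j_i.$$

Apply the lemma once more, with error $\varepsilon_0$ and $q=\lceil\log_2(2+d\varepsilon^2)\rceil$. Since $j_1=2nd+O(n/\varepsilon^2)$, we have $6j_1/2^q=O(n/\varepsilon^2)$, which gives the stated sparsity. Finally, $\sum_i\varepsilon_i\le\varepsilon/2$, so the accumulated factors lie between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. ∎

*Proof (of Theorem 1).* Let $p$ be the largest prime at most $n/2$. By [2], $1-2p/n\le2n^{-0.475}$ for large $n$. Since $d\le n/4$, a large enough $d_0$ ensures $p\ge k$ and $p\min\{p,2d-5\}>(1-\delta)nd$. Theorem 2 gives the first inequality.

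For the second, choose $T=T(\delta)$ with $C\log^2(2+T)\le\delta T$, and take $d_0>T$. Apply Theorem 3 to the constant complete hypergraph on $K_0$, with $\varepsilon=\sqrt{T/d}$. The sparsifier has at most $(1+\delta)nd$ edges and expansion at least $\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\sqrt{T/d}$. Extend it to $\Omega$ by the retraction. ∎

## 5 Applications

### 5.1 Set2Graph networks attain the threshold

The lower bounds apply to every continuous equivariant architecture. The upper bound is attained by the architecture of [15]. Theorem 1 of that paper states that $\mathsf F^k$ approximates every continuous equivariant function on $k$-tuples of distinct indices, uniformly on compact sets.

**Proposition 2.** *Let $H$ be an $m$-sparse set-to-graph function on a compact symmetric $K\subset\Omega$, with $\gamma(H(X))>\gamma_0\ge0$ for all $X$. Then some function of the form $\mathrm{ReLU}\circ\mathsf F^k$ has the same two properties.*

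*Proof.* Approximate $H$ within $\eta$ by a network. Average its edge MLP over the $k!$ orderings of its arguments, so that the output is indexed by $E$. Subtract $\eta$ from the output bias and apply a ReLU. The result vanishes wherever $H$ does, and is within $2\eta$ of $H$. Since $\gamma$ is continuous away from $0$ and $K$ is compact, a small enough $\eta$ works. ∎

### 5.2 Latent graphs and sparse attention

Suppose each of $n$ tokens in $\mathbb R^d$ gives positive attention weight to at most $r$ others, by a continuous equivariant rule. Symmetrizing the weights gives an $nr$-sparse set-to-graph function. In the range of Theorem 1, if $r\le(1-\delta)d$, then some input has two groups of almost $n/2$ tokens with no attention between them. Training cannot remove this failure.

The bounds also apply to small sets. The particle physics data of [15] have $d=10$ and up to $n=14$ elements. By Theorem 2 with $p=7$, an always connected latent graph on $\Omega$ with these parameters must sometimes use at least $49$ of the $91$ possible edges. A spanning tree uses $13$.

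### 5.3 Discussion

These are worst-case statements, and a particular data distribution may avoid the bad inputs. The upper bound proves existence. It gives no bound on the Lipschitz constant or network size, and it does not reduce the cost of evaluating $\mathsf F^k$ on all tuples. The saving is in the layers that use the resulting graph.

## 6 Conclusion

Continuity and equivariance together force a well-connected latent graph to have $(1+o(1))nd$ edges as $d\to\infty$ with $n\ge4d$. That many edges also suffice for nearly perfect expansion.

Two finer questions remain open. First, for fixed $d\ge3$ and $n\to\infty$, Theorems 2 and 3 place the average degree needed for graph expansion $1/2$ between $2d-5-o(1)$ and $2d+O(\log^2d)$. We do not know its position within this window. Second, when $n$ is twice a prime, our results show that $nd$ is also the threshold for connectivity alone. We have not determined the connectivity threshold for other $n$.

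## Broader Impact

This work is theoretical. It identifies a failure mode of sparse equivariant models and the edge budget needed to avoid it. We see no specific societal risk.

# Supplementary Material

## A1 Proofs

### Proof of Lemma 1

We use the following theorem [4, Theorem 6.1], which goes back to [6]. The kernel of the natural map
$$H^*(\mathbb Z_p;\mathbb F_p)\to H^*(\mathcal C/\mathbb Z_p;\mathbb F_p)$$
consists exactly of the classes of degree greater than $(p-1)(d-1)$.

Functions on $\mathcal C$ with $f(g\cdot X)=\omega^gf(X)$ are the sections of a complex line bundle over $\mathcal C/\mathbb Z_p$. Its first Chern class modulo $p$, denoted $t$, is the image of a degree-two polynomial generator of $H^*(\mathbb Z_p;\mathbb F_p)$. Thus $t^a\ne0$ exactly when $a\le(p-1)(d-1)/2$.

Let $t_1,t_2$ be the pullbacks of $t$ to $(\mathcal C/\mathbb Z_p)^2$. By the Künneth formula, the monomials $t_1^at_2^b$ with both exponents in this range are linearly independent, and all other monomials vanish.

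Each $f_j$ is a section of a line bundle with class $u_jt_1+v_jt_2$. The direct sum of these bundles has Euler class $\prod_j(u_jt_1+v_jt_2)$ modulo $p$, which is nonzero by hypothesis. Its section $(f_1,\dots,f_r)$ must therefore vanish somewhere. ∎

### Proof of Lemma 2

Write $N=nd$. The dimension of the input enters only through the following fact.

**Lemma A1.** *Let $P:K\to\mathbb R^{E\times E}$ be continuous and equivariant, with rank at least $N+1$ on a closed symmetric set $K'\subset K$. Then there is a continuous equivariant $\zeta:K\to\mathbb R^E$ with $P\zeta\ne0$ on $K'$.*

*Proof.* The action of $S_n$ on $K$ is free. So each point of $K'$ has a neighborhood $U$ whose translates are disjoint, and on which a fixed $(N+1)\times(N+1)$ submatrix $P_{I,J}$ is invertible. Choose a continuous cutoff $\chi$ with compact support in $U$, equal to $1$ on a compact neighborhood $V$ of the point. Finitely many such $V$ cover $K'$. We treat them in turn, starting from $\zeta=0$.

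Approximate $f=(P\zeta)_I$ uniformly on $K$ by a polynomial map $\tilde f:\mathbb R^N\to\mathbb R^{N+1}$. Its image has measure zero, so after adding an arbitrarily small constant it has no zeros. Add $\chi P_{I,J}^{-1}(\tilde f-f)$ to the coordinates $J$ of $\zeta$ on $U$, and make the corresponding change on each translate of $U$.

Now $(P\zeta)_I=\tilde f\ne0$ on $V$. The change can be made arbitrarily small, so $P\zeta$ remains nonzero on the compact sets already treated. ∎

We now prove Lemma 2. Put $\ell=N+s+1$. We may assume $|E|>\ell$.

**Constants.** By compactness, there is $\alpha>0$ such that $\nabla_y^2F$ has at most $s$ eigenvalues greater than $-2\alpha$ at each point of $S$. Choose a box $W=[0,R]^E$ with $S\subset K\times[0,R-1]^E$, and a bound $\Lambda$ for all $|\partial F/\partial y_e|$ on $K\times W$.

For $\eta\in(0,1)$, take a smooth, concave, nondecreasing $h:[0,\infty)\to[0,3\eta\Lambda]$ with $h'=\Lambda$ on $[0,2\eta]$. Set
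$$\tilde F(X,y)=F(X,y)+\sum_eh(y_e).$$
Fix $\eta$ so small that $\tilde F(X,y^0(X))\le b-\mu$ on $K$ for some $\mu>0$.

Let $\theta(a)=\min\{a,\,2\max(a-\eta,0)\}$. This map sends $[0,\eta]$ to $0$, never increases its argument, and fixes $[2\eta,\infty)$. Since $\partial\tilde F/\partial y_e\ge0$ when $y_e\le2\eta$, applying $\theta$ to every coordinate does not increase $\tilde F$ on $K\times W$.

Choose $t\in(0,\eta/2]$ such that, for $y,y+z\in W$ with $|z|\le t$,
$$\tilde F(X,y+z)\le\tilde F(X,y)+g\cdot z+\tfrac12z^T(\nabla_y^2\tilde F)z+\tfrac\alpha4|z|^2,\qquad g=\nabla_y\tilde F.\tag{A1}$$
Finally, choose an integer $T$ with $T\alpha t^2/4>b-\min_SF$, and put $\nu=\mu/T$.

**One step.** Suppose $y$ is a set-to-graph function with $\tilde F(X,y(X))\le b$ on $K$. Call $X$ *active* if at least $\ell+1$ coordinates of $y(X)$ are at least $\eta/2$. The active inputs form a closed symmetric set $K'$. At $(X,y(X))$ define
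$$D=\operatorname{diag}\big(\min\{1,2y_e/\eta\}\big),\qquad J=D\big(\nabla_y^2\tilde F+gg^T/\nu\big)D.$$

The matrix in parentheses has at most $s+1$ eigenvalues greater than $-2\alpha$, because $h$ is concave and $gg^T$ has rank at most one. At an active input it shares a principal submatrix of size $\ell+1$ with $J$. By interlacing, that submatrix, and hence $J$, has at least $\ell-s=N+1$ eigenvalues at most $-2\alpha$.

Let $P$ be obtained by applying the function $\lambda\mapsto\max\{0,-\alpha-\lambda\}$ to $J$. It is continuous and equivariant, and has rank at least $N+1$ on $K'$. Take $\zeta$ from Lemma A1, and put
$$v=\frac{P\zeta}{\max\{|P\zeta|,\ \min_{K'}|P\zeta|\}},$$
or $v=0$ if $K'$ is empty. Then $|v|\le1$ and $v^TJv\le-\alpha|v|^2$ everywhere, and $|v|=1$ on $K'$.

Let $z=tDv$. Since $|z_e|\le\min\{y_e,\eta/2\}$, we have $y+z\in W$, and zero coordinates stay zero. Moreover,
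$$z^T(\nabla_y^2\tilde F)z\le-\alpha t^2|v|^2-(g\cdot z)^2/\nu.$$
Replace $y$ by $\theta(y+z)$, which is again a set-to-graph function. By (A1), the change in $\tilde F$ is at most
$$g\cdot z-\frac{(g\cdot z)^2}{2\nu}-\frac{\alpha t^2}4|v|^2\ \le\ \frac\nu2-\frac{\alpha t^2}4|v|^2.$$

**Termination.** Perform $T$ steps starting from $y^0$. The total increase of $\tilde F$ is at most $T\nu/2=\mu/2$, so $F\le\tilde F\le b$ throughout. An input that was active at every step would end with
$$\tilde F\le b-T\alpha t^2/4<\min_SF,$$
which is impossible.

Each input is therefore inactive at some step. At that step, all but at most $\ell$ coordinates of $y$ are below $\eta/2$. The same coordinates of $y+z$ are below $\eta$, so $\theta$ sets them to zero. They remain zero afterwards. ∎

### Proof of Lemma 3

**Normalization.** Let $L=L(G(X))$, and let $L^{-1/2}$ denote its inverse square root on $\mathbf 1^\perp$, extended by zero. It is continuous in $X$ because the outputs are connected. Define
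$$A_e=G(X)_e\,L^{-1/2}L_eL^{-1/2},\qquad\hat A_e=\operatorname{diag}(A_e,-A_e),\qquad\bar A_e=\operatorname{diag}(A_e,A_e),$$
and $\tau_e=\operatorname{tr}\bar A_e$. Then $A_e\succeq0$, $\sum_eA_e\preceq I$ and $\sum_e\tau_e\le2n$.

For $y\in[0,\infty)^E$ put $Z=\sum_e(y_e-1)\hat A_e$, so that $\lambda_{\max}(Z)=\|\sum_e(y_e-1)A_e\|$. It suffices to find a sufficiently sparse set-to-graph function $y$ with $\lambda_{\max}(Z)\le\varepsilon$. Then $H_e=y_eG_e$ is an $\varepsilon$-sparsifier.

**The potential.** Put $r=\varepsilon/4$ and
$$\Phi(Z)=\min_{u>\lambda_{\max}(Z)}\Big\{u+\frac r{2nq}\operatorname{tr}B^q\Big\},\qquad B=r(uI-Z)^{-1}.$$
The expression in braces has positive second derivative in $u$ and tends to infinity at both ends of the interval. So the minimizer is unique, and $\Phi$ is smooth by the implicit function theorem. At the minimizer, stationarity and the power mean inequality give
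$$\operatorname{tr}B^{q+1}=2n,\qquad\operatorname{tr}B\le2n.\tag{A2}$$
Testing $u=\lambda_{\max}(Z)+r$ shows that $\lambda_{\max}(Z)\le\Phi(Z)\le\lambda_{\max}(Z)+\varepsilon/2$.

Define a concave function $\rho$ by
$$\rho(0)=0,\qquad\rho'(y)=\int_y^\infty\frac{da}{(1+a)(1+2^{-q}a)}.$$
Then $\rho(y)\ge\log(1+y)$, and $\rho(1)\le\rho'(0)=\frac{2^q}{2^q-1}\,q\log2\le2q$. Set
$$F(X,y)=\Phi(Z)+\kappa\sum_e\Big(\tau_e+\frac nj\Big)\rho(y_e),\qquad\kappa=\frac\varepsilon{24nq}.$$
This function is invariant and has the regularity required by Lemma 2. Its sublevel sets are compact, and $F\ge\lambda_{\max}(Z)$.

**The starting point.** Let $y^0_e=\min\{1,G_e/\eta\}$. Since $(1-y^0_e)G_e\le\eta$, a small $\eta>0$ gives $\lambda_{\max}(Z)\le\varepsilon/8$ throughout $K$. At most $j$ coordinates of $y^0$ are nonzero, so the penalty is at most $\kappa\cdot3n\cdot2q=\varepsilon/4$. Hence $F(X,y^0(X))<\varepsilon$.

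**The Hessian.** Fix a point with $F\le\varepsilon$, and let $B$ be taken at the minimizing $u$. Put
$$a_e=\operatorname{tr}(B^{q+1}\bar A_e),\qquad b_e=\operatorname{tr}(B\bar A_e).$$
Since $\sum_e(1+y_e)A_e\preceq(2+\varepsilon)I\preceq3I$, (A2) gives
$$\sum_e(1+y_e)a_e\le6n,\qquad\sum_e(1+y_e)b_e\le6n.\tag{A3}$$

Consider a direction $z\in\mathbb R^E$ and let $Y=\sum_ez_e\hat A_e$. Freezing $u$ gives a smooth upper bound for $\Phi$ that is exact at the current point. The second derivative of $\Phi$ in direction $z$ is therefore at most
$$\frac1{2nr}\sum_{i=1}^{q+1}\operatorname{tr}\big(B^iYB^{q+2-i}Y\big)\ \le\ \frac q{nr}\operatorname{tr}\big(B^{q+1}YBY\big)\ =:\ z^TQz.$$
To see the inequality, work in an eigenbasis of $B$ and use $q+1\le2q$ together with
$$\lambda^i\mu^{q+2-i}+\mu^i\lambda^{q+2-i}\le\lambda^{q+1}\mu+\mu^{q+1}\lambda\qquad(\lambda,\mu>0).$$

The symmetric matrix $Q$ is positive semidefinite. Since $B$ is block diagonal, $\hat A_e$ may be replaced by $\bar A_e$ when computing $Q_{ee}$. Apply $\operatorname{tr}(UV)\le\operatorname{tr}U\operatorname{tr}V$ to the positive semidefinite matrices $\bar A_e^{1/2}B^{q+1}\bar A_e^{1/2}$ and $\bar A_e^{1/2}B\bar A_e^{1/2}$. We obtain $\nabla_y^2F\preceq Q-R$, where $R$ is diagonal and
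$$Q_{ee}\le\frac q{nr}\,a_eb_e,\qquad R_{ee}=\frac{\kappa(\tau_e+n/j)}{(1+y_e)(1+2^{-q}y_e)}.$$

**Counting nonnegative eigenvalues.** Call $e$ *bad* if $(1+2^{-q}y_e)b_e>4(\tau_e+n/j)$, and *good* otherwise. A bad $e$ falls into one of two cases.

- If $b_e>2(\tau_e+n/j)$, Jensen's inequality in an eigenbasis of $B$ gives $a_e\ge b_e(b_e/\tau_e)^q\ge2^{q+1}n/j$.
- Otherwise $2^{-q}y_eb_e>2(\tau_e+n/j)$, so $y_eb_e\ge2^{q+1}n/j$.

In both cases $(1+y_e)(a_e+b_e)\ge2^{q+1}n/j$. By (A3), there are at most $6j/2^q$ bad coordinates.

On the good coordinates, (A3) gives
$$\sum_{e\text{ good}}\frac{Q_{ee}}{R_{ee}}\le\frac{4q}{nr\kappa}\sum_e(1+y_e)a_e\le\frac{24q}{r\kappa}=\frac{2304\,q^2n}{\varepsilon^2}.$$
The left side is the trace of the good principal submatrix of the positive semidefinite matrix $R^{-1/2}QR^{-1/2}$. It therefore bounds the number of eigenvalues of that submatrix that are at least $1$. It follows that $Q-R$, and hence $\nabla_y^2F$, is negative definite on a subspace of codimension at most
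$$s=\Big\lfloor\frac{6j}{2^q}+\frac{2304\,q^2n}{\varepsilon^2}\Big\rfloor.$$

Lemma 2, with $b=\varepsilon$, now gives a set-to-graph function $y$ with $\lambda_{\max}(Z)\le\varepsilon$ and at most
$$nd+s+1\le nd+\frac{6j}{2^q}+\frac{2400\,q^2n}{\varepsilon^2}$$
nonzero coordinates at every input. ∎
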